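\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xmis}{\cX^{\mathsf{mis}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\cost}{\mathrm{cost}}

\title{Explainable $k$-Means and $k$-Medians, One Cut at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iterative Mistake Minimization (IMM) algorithm converts $k$ cluster centers into a decision tree with axis-aligned cuts. Dasgupta, Frost, Moshkovitz, and Rashtchian proved that if the tree has depth $H$, then the $k$-medians cost grows by a factor of at most $2H+1$ and the $k$-means cost by a factor of at most $8Hk+2$. We give a short proof of their theorem. A two-case count shows that IMM satisfies an inequality for each threshold cut separately, and both cost bounds are integrals of this inequality. The proof has no bounding boxes, no covering argument, and no charging by the triangle inequality. It gives the better factors $H+1$ and $(2k-1)H+1$, the first of which is optimal for IMM. Setting $k=2$ recovers the factors $2$ and $4$ for a single cut, which were originally proved by a separate matching argument.
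\end{abstract}

\section{Introduction}

A clustering is easier to understand when membership in each cluster is decided by a few questions, each about one feature. Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{dfmr} asked how much the $k$-medians and $k$-means costs must increase if the clusters are required to be the $k$ leaves of a decision tree. Their main theorem answers this with a greedy algorithm, IMM, which starts from $k$ reference centers and always takes the cut that separates the fewest points from their centers. It was the first guarantee to depend on neither the dimension nor the number of points.

The difficulty in analyzing IMM is that it minimizes the \emph{number} of mistakes, while the objective depends on their \emph{cost}. The proof in~\cite{dfmr} connects the two in two geometric steps. First, each mistake at a node is charged the diameter of the bounding box of the centers at that node. Second, a covering argument shows that many mistakes in a large box force a large reference cost. We show that one can dispense with the diameter and compare one count directly with another. Distances then enter only at the end, when the tree is no longer involved.

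\subsection{Our contributions}

\noindent{\bf A simpler proof.}
Fix any threshold cut, whether or not the tree uses it. Count the misplaced points that it separates from their \emph{new} centers. We show that this is at most $H$ times the number of points that it separates from their \emph{old} centers (Lemma~\ref{lem:count}). Integrating over the threshold gives the $k$-medians bound, and integrating with a weight gives the $k$-means bound (Theorem~\ref{thm:main}). The algorithm is unchanged, and the proof is self-contained.

\medskip\noindent{\bf Better constants, and two clusters as a special case.}
The resulting factors appear in Table~\ref{tab:results}. They imply both the main theorem~\cite[Theorem~5.1]{dfmr} and the theorem for two clusters~\cite[Theorem~4.1]{dfmr}. An example shows that the $k$-medians factor cannot be improved for any depth (Proposition~\ref{prop:tight}).

\begin{table}[ht]
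\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|cc|cc|}
\hline
& \multicolumn{2}{c|}{\bf $k$-medians} & \multicolumn{2}{c|}{\bf $k$-means}\\
& $k=2$ & any $k$ & $k=2$ & any $k$\\
\hline
Dasgupta et al.~\cite{dfmr} (separate proofs) & $2$ & $2H+1$ & $4$ & $8Hk+2$\\
Theorem~\ref{thm:main} (one proof) & $2$ & $H+1$ & $4$ & $(2k-1)H+1$\\
\hline
\end{tabular}
\caption{Upper bounds on the ratio of the tree cost to the reference cost. The depth of the tree is $H\le k-1$.}
\label{tab:results}
\end{table}

\subsection{Related work}

The closest earlier simplification is by Argov and Wagner~\cite[Appendix~A.3]{aw}. They treat $k$-medians for a slightly modified IMM, keeping the two-step plan and replacing the second step by an argument about non-uniform sparse cuts. Gamlath, Jia, Polak, and Svensson~\cite[Lemma~1]{gjps} write the $\ell_1$ cost as the integral, over all cuts, of the number of points separated from their centers. This identity also shortens the second step, and together with the first step it already yields the factor $H+1$ for $k$-medians. We use the same identity. Charging mistakes to a diameter remains part of the analyses of the later algorithms in~\cite{emn,gjps,ms}.

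Our weight for $k$-means, the distance from the threshold to the nearest center coordinate, is also borrowed. It underlies the cut-preserving terminal embedding of Makarychev and Shan~\cite{ms} and the random cuts of~\cite{gjps}. Lemma~\ref{lem:weight} is a version of the distortion bound in~\cite{ms}, with $2k-1$ in place of $8k$, and we include its short proof. What is new here, to our knowledge, is Lemma~\ref{lem:count} and the resulting removal of the diameter from the analysis.

Other algorithms have better worst-case guarantees. Following~\cite{emn,gjps,ms}, Gupta, Pittu, Svensson, and Yuan~\cite{gpsy} obtained the factors $(1+o(1))\ln k$ for $k$-medians and $O(k\log\log k)$ for $k$-means. Bounds for low dimensions appear in~\cite{ch,emn,lm}. These results do not bound the cost of the IMM tree, which can be $\Omega(k)$ times the optimum for $k$-medians~\cite{emn,gjps}.

\section{Preliminaries}

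Let $\cX$ be a finite data set in $\R^d$, with repeated points allowed and counted with multiplicity. We take $p=1$ for $k$-medians and $p=2$ for $k$-means. Given distinct \emph{reference centers} $\vmu^1,\ldots,\vmu^k\in\R^d$, let $c(\vx)$ be a center nearest to $\vx$ in the $\ell_p$ norm, and put
$$\cost(\vmu^1,\ldots,\vmu^k)=\sum_{\vx\in\cX}\|\vx-c(\vx)\|_p^p.$$
The minimum over all choices of $k$ centers is $\cost(opt)$.

\subsection{Threshold cuts and trees}

A \emph{threshold cut} is a pair $(i,\theta)\in[d]\times\R$, and its two sides are $\{x_i\le\theta\}$ and $\{x_i>\theta\}$. It \emph{separates} two vectors if they lie on different sides, and it \emph{splits} a set if it separates two of its members. A \emph{threshold tree} $T$ is a binary tree with a cut at each internal node, which sends one side to each child. The data points reaching a leaf $v$ form a cluster $\widehat C_v$, and
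$$\cost(T)=\sum_{\text{leaves }v}\ \min_{\vmu\in\R^d}\sum_{\vx\in\widehat C_v}\|\vx-\vmu\|_p^p.$$
The minimum is attained at a coordinate-wise median when $p=1$ and at the mean when $p=2$.

\section{Two Clusters and One Cut}

The smallest case is a tree with a single cut. The following result was proved in~\cite{dfmr} using Hall's theorem, with a further case analysis for $2$-means.

\begin{theorem}\label{thm:two}
Every data set has a threshold cut whose $2$-medians cost is at most $2\cdot\cost(opt)$, and a threshold cut whose $2$-means cost is at most $4\cdot\cost(opt)$.
\end{theorem}

It no longer needs a proof of its own. It is Theorem~\ref{thm:main} below, applied to two optimal centers, so that $k=2$ and $H=1$.

\section{Threshold Trees with $k$ Leaves}

\subsection{The IMM algorithm}

IMM~\cite{dfmr} builds its tree from the root down. For a node $u$, let $M_u$ be the set of centers that reach $u$, and let $\cX_u$ be the set of data points $\vx$ that reach $u$ together with $c(\vx)$.
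\begin{itemize}
\item If $M_u$ has one element, then $u$ is a leaf, labeled by that center.
\item Otherwise, among the cuts that split $M_u$, IMM picks one that separates the fewest points $\vx\in\cX_u$ from $c(\vx)$, breaking ties arbitrarily. The separated points form the set $\xmis_u\subseteq\cX_u$ of \emph{mistakes} at $u$. The algorithm then continues at both children.
\end{itemize}
Each cut shrinks the set of centers, so the depth is at most $k-1$.

Write $\hc(\vx)$ for the label of the leaf that $\vx$ reaches, and $\xmis$ for the union of the sets $\xmis_u$. A point outside $\xmis$ stays with its center, so it has $\hc(\vx)=c(\vx)$. A point that reaches $u$ ends in a leaf below $u$, so at every internal node\footnote{The pseudocode in~\cite{dfmr} differs slightly from the description in their text: it forgets a center once all of its points have been discarded, which amounts to taking $M_u=\{c(\vx):\vx\in\cX_u\}$. Our proof covers this version word for word. If a leaf has $\cX_u=\emptyset$, label it by any center in its parent's set; then \eqref{eq:both} still holds.}
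\begin{equation}\label{eq:both}
c(\vx)\in M_u\quad\text{and}\quad\hc(\vx)\in M_u\qquad\text{for all }\vx\in\cX_u.
\end{equation}

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:main}
Let $T$ be a tree built by IMM from the centers $\vmu^1,\ldots,\vmu^k$, and let $H$ be its depth.
\begin{enumerate}
\item For $k$-medians, $\ \cost(T)\le (H+1)\cdot\cost(\vmu^1,\ldots,\vmu^k)$.
\item For $k$-means, $\ \cost(T)\le \big((2k-1)H+1\big)\cdot\cost(\vmu^1,\ldots,\vmu^k)$.
\end{enumerate}
Hence, if the centers cost at most $\alpha\cdot\cost(opt)$, then $\cost(T)$ is at most $\alpha k\cdot\cost(opt)$ for $k$-medians and at most $2\alpha k^2\cdot\cost(opt)$ for $k$-means.
\end{theorem}

\subsubsection{Proof Overview}

The $\ell_1$ distance between two vectors is the measure of the set of cuts that separate them, so we may compare the old and new costs one cut at a time. At any node, a given cut either splits the remaining centers or does not. If it does, then IMM could have chosen it, so it separates at least as many points from their centers as there are mistakes. If it does not, then it cannot tell a point's old center from its new one. To pass to squared distances, we change the measure on cuts.

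\subsubsection{Two Lemmas and the Proof of Theorem~\ref{thm:main}}

The first lemma contains everything we need about the algorithm. The second is an estimate on the real line, used only for $k$-means.

\begin{lemma}\label{lem:count}
Fix any threshold cut. Let $S$ be the set of points $\vx\in\cX$ that it separates from $c(\vx)$, and let $\widehat S$ be the set of those that it separates from $\hc(\vx)$. Then
$$|\widehat S\cap\xmis|\le H\cdot|S|.$$
\end{lemma}

\begin{lemma}\label{lem:weight}
Let $z_1,\ldots,z_k\in\R$ and $w(\theta)=\min_j|\theta-z_j|$. If $I$ is an interval of length $a$ with some $z_j$ as an endpoint, then
$$\frac{a^2}{2k-1}\le 2\int_I w\le a^2.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a coordinate $i$. The thresholds $\theta$ for which $(i,\theta)$ separates $\vx$ from $c(\vx)$ form an interval $I_{\vx}$ with endpoints $x_i$ and $c(\vx)_i$. Define $\widehat I_{\vx}$ in the same way from $\hc(\vx)$. Multiply Lemma~\ref{lem:count} for the cut $(i,\theta)$ by a continuous weight $w(\theta)\ge0$ and integrate over $\theta$:
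$$\sum_{\vx\in\xmis}\int_{\widehat I_{\vx}}w\ \le\ H\sum_{\vx\in\cX}\int_{I_{\vx}}w.$$
For $p=1$, take $w=1$. For $p=2$, take $w(\theta)=\min_j|\theta-\mu^j_i|$, and apply the lower bound of Lemma~\ref{lem:weight} on the left and the upper bound on the right. In both cases,
$$\sum_{\vx\in\xmis}|x_i-\hc(\vx)_i|^p\ \le\ (2k-1)^{p-1}H\sum_{\vx\in\cX}|x_i-c(\vx)_i|^p.$$
Now sum over $i$ and add the points outside $\xmis$, for which $\hc(\vx)=c(\vx)$. The label of a leaf is one possible center for its cluster, so
$$\cost(T)\le\sum_{\vx\in\cX}\|\vx-\hc(\vx)\|_p^p\le\big((2k-1)^{p-1}H+1\big)\cdot\cost(\vmu^1,\ldots,\vmu^k).$$
The last sentence of the theorem follows from $H\le k-1$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:count}}

We claim that $|\widehat S\cap\xmis_u|\le|S\cap\cX_u|$ at every internal node $u$.
\begin{itemize}
\item If the fixed cut splits $M_u$, then it was a candidate at $u$, where it would have made $|S\cap\cX_u|$ mistakes. IMM chose a best candidate, so $|\xmis_u|\le|S\cap\cX_u|$.
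\item Otherwise, by \eqref{eq:both}, the centers $c(\vx)$ and $\hc(\vx)$ lie on the same side of the cut for every $\vx\in\cX_u$. Thus $\widehat S\cap\xmis_u\subseteq\widehat S\cap\cX_u=S\cap\cX_u$.
\end{itemize}
Sum the claim over the internal nodes. Each point lies in $\cX_u$ for at most $H$ of them, so the right-hand sides add up to at most $H\cdot|S|$. \qed

\subsubsection{Proof of Lemma~\ref{lem:weight}}

Say that $z_1$ is an endpoint of $I$. The upper bound follows from $w(\theta)\le|\theta-z_1|$. For $s\ge 0$, the part of $I$ where $w\le s$ has length at most $(2k-1)s$, since $z_1$ accounts for at most $s$ and every other $z_j$ for at most $2s$. Therefore
$$\int_I w=\int_0^\infty\mathrm{length}\{\theta\in I:w(\theta)>s\}\,ds\ \ge\int_0^{a/(2k-1)}\big(a-(2k-1)s\big)\,ds=\frac{a^2}{2(2k-1)}.$$
This proves the lemma and completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{A matching lower bound for $k$-medians}

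The factor $H+1$ is the true worst case for IMM.

\begin{proposition}\label{prop:tight}
For every $H\ge1$ and $\epsilon>0$, there are a data set and $k=H+1$ centers of positive $k$-medians cost for which every IMM tree $T$ has depth $H$ and $k$-medians cost at least $H+1-\epsilon$ times that of the centers.
\end{proposition}

The example has one extra coordinate for each level of the tree, where a slightly cheaper cut removes just one center. This device comes from the $\Omega(k)$ example of Gamlath et al.~\cite{gjps}; see also~\cite{emn}. We give the calculation in Appendix~\ref{app:tight} only to confirm the constant.

\section{Conclusion}

The guarantees for IMM, for both objectives and all $k$, follow from one inequality that holds for each cut. That inequality involves no distances, and it does not use the fact that $c(\vx)$ is a nearest center. It therefore applies to any reference assignment and any weighting of the cuts. We have not determined the best constant for IMM under the $k$-means cost. For $k=2$ our bound is $4$, while a different way of choosing the cut achieves the optimal factor $3$~\cite{emn}.

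\appendix

\section{Lower Bound: Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\paragraph{The data set.}
Let $m\ge2$, and let $\ve^1,\ldots,\ve^{m+H}$ be the standard basis of $\R^{m+H}$. The centers are the origin and $\vmu^j=\ve^1+\cdots+\ve^m+\ve^{m+j}$ for $j\in[H]$. The data set has $m+1$ copies of $\ve^i$ for each $i\in[m]$, and $m$ copies each of $\ve^{m+j}$ and $\vmu^j$ for each $j\in[H]$. A basis vector is at $\ell_1$ distance $1$ from the origin and at least $m$ from the other centers. The reference cost is therefore $m(m+1)+mH$.

\paragraph{The threshold tree.}
Consider a node that holds the origin, the centers $\vmu^j$ for $j$ in a nonempty set $J$, and all copies of $\ve^i$ for $i\in[m]$ and of $\ve^{m+j}$ and $\vmu^j$ for $j\in J$. The root is such a node. A cut $(i,\theta)$ splits its centers exactly when $0\le\theta<1$ and either $i\le m$ or $i=m+j$ with $j\in J$. The first kind makes $m+1$ mistakes and the second makes $m$. So IMM takes a cut of the second kind, which sends the copies of $\vmu^j$ and $\ve^{m+j}$ to a leaf and removes $j$ from $J$. This happens $H$ times.

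\paragraph{The cost.}
Each of these $H$ leaves contains $m$ disjoint pairs of points at distance $m$, so it costs at least $m^2$. The last leaf contains the copies of $\ve^1,\ldots,\ve^m$. The origin is a median for it, so it costs $m(m+1)$. The ratio of $\cost(T)$ to the reference cost is thus at least
$$\frac{Hm^2+m(m+1)}{m(m+1)+mH}=\frac{(H+1)m+1}{m+H+1},$$
which tends to $H+1$ as $m\to\infty$. \qed

\end{document}
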